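# Fiedler-like pencils are Rosenbrock strong linearizations: a proof by Horner's rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Alam proved that three families of pencils, built from a minimal realization of a square rational matrix, are Rosenbrock strong linearizations: Fiedler pencils, generalized Fiedler pencils with the index $0$ in the constant term, and generalized Fiedler pencils with repetition whose matrix assignments are nonsingular. We give a short, self-contained proof. It consists of one elimination lemma, applied once over the polynomials and once over the proper rational functions. We also reprove that their structured pencils are structure-preserving strong linearizations, under their nonsingularity hypotheses. In particular, the polynomial part must have odd degree or a nonsingular leading coefficient. For a structured system matrix, these linearizations are all congruent to one block tridiagonal pencil.

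## 1. Introduction

Rational matrices occur as transfer functions of linear systems and in rational eigenvalue problems, often with a symmetry that a numerical method should respect. Their zeros and poles, finite and infinite, can be computed from a strong linearization [3, 11]. Das and Alam [12] proved that Fiedler pencils (FPs), generalized Fiedler pencils (GFPs) and generalized Fiedler pencils with repetition (GFPRs) of a square rational matrix $G(\lambda)$ are Rosenbrock strong linearizations. The hypotheses are that the realization is minimal, that a GFP has the index $0$ in its constant term, and that a GFPR has nonsingular matrix assignments. Their structure-preserving linearizations rest on this theorem, and our aim is to prove it simply.

Two conditions must be checked, one at finite points and one at infinity. In [12] the first is quoted from Alam and Behera [1]. For the second, the unimodular factors of De Terán, Dopico and Mackey [14] are formed for the reversed pencil. A block row and a block column of these factors are computed from the consecution-inversion structure of a permutation, and a further elimination removes the contribution of the strictly proper part.

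Another route is due to Amparan, Dopico, Marcaida and Zaballa [4, Section 8]. They identify FPs, proper GFPs and GFPR linearizations with block permutations of strong block minimal bases linearizations. This route needs the block structure theory of Fiedler-like pencils [9] and the linearization theorem of [3]. The work closest in spirit to ours is that of Dopico, Marcaida, Quintana and Van Dooren [15], who verify linearizations by taking Schur complements. They too reach Fiedler-like pencils through the identification in [9]. See also [20] for an approach to the polynomial case by duality, and [6, 13] for further families of pencils.

Our proof works directly with the defining products and quotes no theorem on linearizations. It uses two observations.

- Once all Fiedler factors except $M_0$ are moved into the coefficient of $\lambda$, block Gaussian elimination in the natural order performs Horner's rule. This holds for every order of the factors and over every commutative ring.
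- The transfer function of that pencil is the same expression, with the strictly proper part of $G(\lambda)$ added to the constant coefficient. The condition at infinity is therefore a second instance of the same elimination.

Elimination by Horner shifts and reversal of the block order are known devices for matrix polynomials [5, 14], and the reduction of all three families to one by constant factors is used in [2, 12]. Our contribution is the arrangement in which a single lemma gives both conditions for rational matrices.

Section 2 fixes the definitions. Section 3 contains the main result, Theorem 3.6, whose proof uses only Lemma 3.4. Section 4 derives the structure-preserving linearizations of [12]. The other results of [12] (the classification of block-symmetric GFPRs, the uniqueness of the sign matrices, the Cauchy–Maslov index and the recovery of eigenvectors and minimal bases) are not treated here.

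**Notation.** We write $e_j$ for the $j$-th column of an identity matrix and $\otimes$ for the Kronecker product. The string $k:\ell$ is $k,k+1,\dots,\ell$, and it is empty if $k>\ell$. Matrices of order $mn$ are partitioned into $n\times n$ blocks.

## 2. Basic results

Throughout, $G(\lambda)$ is an $n\times n$ complex rational matrix, regular or singular, with a minimal realization
$$G(\lambda)=P(\lambda)+G_{sp}(\lambda),\qquad P(\lambda)=\sum_{j=0}^m\lambda^jA_j,\qquad G_{sp}(\lambda)=C(\lambda E-A)^{-1}B .$$
Here $m\ge1$ is the degree of $P(\lambda)$, and $E$ is a nonsingular $r\times r$ matrix. The associated system matrix is
$$\mathcal S(\lambda)=\begin{bmatrix}P(\lambda)&C\\ B&A-\lambda E\end{bmatrix}.$$
Minimality means that $\mathcal S(\lambda)$ is *irreducible*: its last $r$ rows, and also its last $r$ columns, have rank $r$ for every $\lambda\in\mathbb C$ [17].

A square matrix is *unimodular* if it is invertible over $\mathbb C[\lambda]$. It is *biproper* if it is invertible over the ring of proper rational functions.

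**Definition 2.1** ([11]). Consider an irreducible system matrix and its transfer function,
$$\mathbb L(\lambda)=\begin{bmatrix}L(\lambda)&\mathcal C\\ \mathcal B&H-\lambda K\end{bmatrix},\qquad \mathbb G(\lambda)=L(\lambda)+\mathcal C(\lambda K-H)^{-1}\mathcal B,$$
where $L(\lambda)$ is a pencil of order $mn$, the other blocks $\mathcal B,\mathcal C,H,K$ are constant, and $K$ is nonsingular of order $r$. Then $\mathbb L(\lambda)$ is a *Rosenbrock strong linearization* of $G(\lambda)$ if

(a) $\operatorname{diag}(U,U_0)\,\mathbb L(\lambda)\operatorname{diag}(V,V_0)=\operatorname{diag}(I_{(m-1)n},\mathcal S(\lambda))$ for some unimodular $U,V$ of order $mn$ and some constant nonsingular $U_0,V_0$ of order $r$;

(b) $\mathcal O_\ell\,\lambda^{-1}\mathbb G(\lambda)\,\mathcal O_r=\operatorname{diag}(I_{(m-1)n},\lambda^{-m}G(\lambda))$ for some biproper $\mathcal O_\ell,\mathcal O_r$.

**Remark 2.2.** Call a matrix *block diagonal* if it has the form $\operatorname{diag}(\mathcal X,Z)$ with $\mathcal X$ of order $mn$ and $Z$ of order $r$. Definition 2.1 is invariant under multiplication of $\mathbb L(\lambda)$ on either side by constant nonsingular block diagonal matrices. Indeed, irreducibility is preserved, the transfer function is multiplied by the leading blocks, and all the constant factors can be absorbed in the transformations in (a) and (b).

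### 2.1. Fiedler matrices

Let $X$ be an $n\times n$ matrix over a commutative ring. The elementary matrices of [8] are
$$M_0(X)=\operatorname{diag}(I_{(m-1)n},X),\qquad M_{-m}(X)=\operatorname{diag}(X,I_{(m-1)n}),$$
and, for $j=1:m-1$,
$$M_j(X)=I_{(m-j-1)n}\oplus\begin{bmatrix}X&I_n\\I_n&0\end{bmatrix}\oplus I_{(j-1)n},\qquad M_{-j}(X)=I_{(m-j-1)n}\oplus\begin{bmatrix}0&I_n\\I_n&X\end{bmatrix}\oplus I_{(j-1)n}.$$
Thus $M_{\pm j}(X)$ acts only on the blocks $m-j$ and $m-j+1$, as far as these exist. So two elementary matrices commute when the moduli of their indices differ by more than one. Let $\Pi=\Pi^{-1}$ be the block permutation that reverses the order of the $m$ blocks. By inspection,
$$M_{-j}(X)^{-1}=M_j(-X)\quad(j=1:m-1),\qquad \Pi M_j(X)\Pi=M_{j-m}(X)\quad(j=0:m-1).\tag{2.1}$$

The Fiedler matrices of $P(\lambda)$ are $M_j^P=M_j(-A_j)$ for $j=0:m-1$ and $M^P_{-j}=M_{-j}(A_j)$ for $j=1:m$. Put $\mathbb M_j(X)=\operatorname{diag}(M_j(X),I_r)$ and $\mathbb M_j^P=\operatorname{diag}(M_j^P,I_r)$. The Fiedler matrices of $G(\lambda)$ are [1, 2]
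$$\mathbb M_0^{\mathcal S}=\begin{bmatrix}M_0^P&-e_m\otimes C\\-e_m^T\otimes B&-A\end{bmatrix},\qquad \mathbb M_{-m}^{\mathcal S}=\operatorname{diag}(M_{-m}^P,-E),\qquad \mathbb M^{\mathcal S}_{\pm j}=\mathbb M^P_{\pm j}\quad(j=1:m-1).$$
If $A_m$ is nonsingular, we also set $M_m^P=(M^P_{-m})^{-1}$ and $\mathbb M_m^{\mathcal S}=(\mathbb M^{\mathcal S}_{-m})^{-1}$. Every $\mathbb M_j^{\mathcal S}$ with $j\ne0$ is block diagonal.

### 2.2. Index tuples

For a tuple $\mathbf t=(t_1,\dots,t_k)$ of integers, $rev(\mathbf t)$ is the reversed tuple, while $-\mathbf t$ and $\mathbf t+m$ are formed entrywise. We write $M^P_{\mathbf t}=M^P_{t_1}\cdots M^P_{t_k}$, and define $\mathbb M^P_{\mathbf t}$ and $\mathbb M^{\mathcal S}_{\mathbf t}$ in the same way. An empty product is the identity.

A *matrix assignment* for $\mathbf t$ is a tuple $X=(X_1,\dots,X_k)$ of complex $n\times n$ matrices. It gives the product $M_{\mathbf t}(X)=M_{t_1}(X_1)\cdots M_{t_k}(X_k)$, and likewise $\mathbb M_{\mathbf t}(X)$. It is *nonsingular* if the matrices assigned to the indices $0$ and $-m$ are nonsingular, and *trivial* if $M_{t_i}(X_i)=M^P_{t_i}$ for all $i$.

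A tuple has the *successor infix property* (SIP) if an entry $j+1$ occurs between any two entries equal to $j$. If $0$ occurs in $\alpha$, then $c_0(\alpha)$ is the largest $p$ such that $(0:p)$ is a subsequence of $\alpha$, and $i_0(\alpha)=c_0(rev(\alpha))$.

## 3. Fiedler-like pencils

**Definition 3.1** ([1, 2]). Let $\omega=(\omega_0,\omega_1)$ be a permutation of $\{0:m\}$ with $0\in\omega_0$. The pencil
$$\mathbb T_\omega(\lambda)=\lambda\mathbb M^{\mathcal S}_{-\omega_1}-\mathbb M^{\mathcal S}_{\omega_0}$$
is a *GFP* of $G(\lambda)$. If $m\in\omega_0$, it is defined only for nonsingular $A_m$. It is an *FP* if $\omega_1=(m)$.

**Definition 3.2** ([12]). Let $0\le h\le m-1$, and let $\sigma$ and $\tau$ be permutations of $\{0:h\}$ and $\{-m:-h-1\}$. Let $\sigma_1,\sigma_2$ have entries in $\{0:h-1\}$ and $\tau_1,\tau_2$ have entries in $\{-m:-h-2\}$. Suppose that $(\sigma_1,\sigma,\sigma_2)$ and $(\tau_1,\tau,\tau_2)$ have the SIP. For matrix assignments $X_1,X_2,Y_1,Y_2$, the pencil
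$$\mathbb L(\lambda)=\mathbb M_{\tau_1}(Y_1)\,\mathbb M_{\sigma_1}(X_1)\,\big(\lambda\mathbb M^{\mathcal S}_\tau-\mathbb M^{\mathcal S}_\sigma\big)\,\mathbb M_{\sigma_2}(X_2)\,\mathbb M_{\tau_2}(Y_2)$$
is a *GFPR* of $G(\lambda)$.

The next formula, from [12], displays a GFPR, and in particular an FP, as a system matrix. It gives the transfer function explicitly, but the proof of the main theorem does not need it.

**Proposition 3.3.** *Let $L(\lambda)$ be the pencil of order $mn$ obtained in Definition 3.2 by writing $M$ for $\mathbb M$ and $M^P$ for $\mathbb M^{\mathcal S}$. Then*
$$\mathbb L(\lambda)=\begin{bmatrix}L(\lambda)&e_{m-i_0(\sigma_1,\sigma)}\otimes C\\ e^T_{m-c_0(\sigma,\sigma_2)}\otimes B&A-\lambda E\end{bmatrix}.$$

*Proof.* Only the factor $\mathbb M_0^{\mathcal S}$ is not block diagonal. Hence the diagonal blocks are as stated, and the lower left block is $e_m^T\otimes B$ times the elementary matrices to the right of that factor.

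Right multiplication by $M_{k+1}(X)$ turns $e_{m-k}^T\otimes B$ into $e^T_{m-k-1}\otimes B$. A factor whose index has modulus other than $k$ and $k+1$ leaves it unchanged. Start from $k=0$. By the SIP, once an index $k$ has been read, another $k$ cannot occur before $k+1$. Also $k\le h$, so $\tau_2$ has no effect. The final value of $k$ is therefore $c_0(\sigma,\sigma_2)$. Reading to the left gives the upper right block. ∎

### 3.1. Fiedler-like pencils are Rosenbrock strong linearizations

**Lemma 3.4.** *Let $R$ be a commutative ring with identity, $t\in R$ and $X_0,\dots,X_m\in R^{n\times n}$. Let $N$ be the product, in any order, of $M_{-1}(X_1),\dots,M_{-m}(X_m)$. Then*
$$U\big(tN-M_0(-X_0)\big)V=\operatorname{diag}\Big(I_{(m-1)n},\ \sum_{j=0}^m t^jX_j\Big)$$
*for a block lower triangular $U$ and a block upper triangular $V$, both invertible over $R$ and both with last diagonal block $I_n$.*

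*Proof.* For $m=1$ the matrix is $tX_1+X_0$, and we take $U=V=I_n$. Let $m\ge2$. Mark the elementary matrices with $m-1$ block rows by a prime, and put $f=e_1\otimes I_n\in R^{(m-1)n\times n}$.

The factor $M_{-m}(X_m)$ commutes with every factor of $N$ except $M_{-(m-1)}(X_{m-1})$, so we may assume that these two are adjacent. Their product is
$$\begin{bmatrix}0&Yf^T\\ fZ&M'_{-(m-1)}(X_{m-1})\end{bmatrix},\qquad\text{with }(Y,Z)=(X_m,I_n)\text{ or }(I_n,X_m).$$
In either order, $ZY=X_m$. Every other factor has the form $\operatorname{diag}(I_n,M'_{-j}(X_j))$. Let $N_1$ and $N_2$ be the products of these primed matrices to the left and to the right of the pair. Then
$$tN-M_0(-X_0)=\begin{bmatrix}-I_n&tYf^TN_2\\ tN_1fZ&tN_1M'_{-(m-1)}(X_{m-1})N_2-M'_0(-X_0)\end{bmatrix}=:\begin{bmatrix}-I_n&F_{12}\\F_{21}&F_{22}\end{bmatrix}.$$
Eliminating with the pivot $-I_n$ gives
$$\begin{bmatrix}-I_n&0\\F_{21}&I\end{bmatrix}\begin{bmatrix}-I_n&F_{12}\\F_{21}&F_{22}\end{bmatrix}\begin{bmatrix}I_n&F_{12}\\0&I\end{bmatrix}=\operatorname{diag}(I_n,\ F_{22}+F_{21}F_{12}).$$
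Since $M'_{-(m-1)}(X)=\operatorname{diag}(X,I)$ and $ZY=X_m$,
$$F_{22}+F_{21}F_{12}=t\,N_1\,M'_{-(m-1)}(X_{m-1}+tX_m)\,N_2-M_0'(-X_0).$$
This is the matrix of the lemma for $m-1$, with coefficients $X_0,\dots,X_{m-2},X_{m-1}+tX_m$. Induction completes the proof. ∎

**Example 3.5.** For $N=M_{-2}(X_2)M_{-3}(X_3)M_{-1}(X_1)$, the successive Schur complements are
$$\begin{bmatrix}-I&0&tI\\tX_3&-I&tX_2\\0&tI&X_0+tX_1\end{bmatrix}\ \to\ \begin{bmatrix}-I&t(X_2+tX_3)\\tI&X_0+tX_1\end{bmatrix}\ \to\ X_0+tX_1+t^2(X_2+tX_3).$$

**Theorem 3.6.** *Every FP of $G(\lambda)$, every GFP of $G(\lambda)$ with $0\in\omega_0$, and every GFPR of $G(\lambda)$ with nonsingular matrix assignments is a Rosenbrock strong linearization of $G(\lambda)$.*

*Proof.* *Reduction.* Each of these pencils is a GFP $\mathbb T_\omega(\lambda)$ multiplied on both sides by nonsingular block diagonal matrices. Write $\omega_0=(\delta,0,\delta')$. Then
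$$\mathbb T_\omega(\lambda)=\mathbb M^{\mathcal S}_\delta\,\big(\lambda\mathbb M^{\mathcal S}_\rho-\mathbb M_0^{\mathcal S}\big)\,\mathbb M^{\mathcal S}_{\delta'},\qquad \rho=(-rev(\delta),-\omega_1,-rev(\delta')),$$
and $\rho$ is a permutation of $\{-m:-1\}$. The outer factors are nonsingular and block diagonal. By Remark 2.2 it suffices to treat
$$\mathbb L_\rho(\lambda):=\lambda\mathbb M^{\mathcal S}_\rho-\mathbb M_0^{\mathcal S}=\begin{bmatrix}\lambda M_\rho^P-M_0(-A_0)&e_m\otimes C\\ e_m^T\otimes B&A-\lambda E\end{bmatrix}.\tag{3.1}$$
This system matrix is irreducible because $\mathcal S(\lambda)$ is.

*Condition (a).* Apply Lemma 3.4 with $R=\mathbb C[\lambda]$, $t=\lambda$ and $X_j=A_j$. The triangular shapes give $U(e_m\otimes C)=e_m\otimes C$ and $(e_m^T\otimes B)V=e_m^T\otimes B$. Hence
$$\operatorname{diag}(U,I_r)\,\mathbb L_\rho(\lambda)\operatorname{diag}(V,I_r)=\operatorname{diag}(I_{(m-1)n},\mathcal S(\lambda)).$$

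*Condition (b).* By (3.1), the transfer function is $\mathbb G(\lambda)=\lambda M_\rho^P-M_0(-A_0-G_{sp}(\lambda))$. Let $R$ be the ring of proper rational functions, and put
$$t=\lambda^{-1},\qquad X_k=-A_{m-k}\quad(k=0:m-1),\qquad X_m=-A_0-G_{sp}(\lambda).$$
All of these have entries in $R$, and $\sum_k t^kX_k=-\lambda^{-m}G(\lambda)$. Write $\rho=(\beta,-m,\gamma)$. By the first identity in (2.1),
$$(M_\beta^P)^{-1}\,t\,\mathbb G(\lambda)\,(M_\gamma^P)^{-1}=M_{-m}(-X_0)-tW,$$
where $W$ is the product, in some order, of the matrices $M_j(X_{m-j})$ for $j=0:m-1$. By the second identity in (2.1), conjugation by $\Pi$ turns the right side into $-\big(tN-M_0(-X_0)\big)$, where $N$ is a product of $M_{-1}(X_1),\dots,M_{-m}(X_m)$.

Lemma 3.4 now gives biproper $U$ and $V$ such that
$$U\Pi(M_\beta^P)^{-1}\;\lambda^{-1}\mathbb G(\lambda)\;(M_\gamma^P)^{-1}\Pi V=\operatorname{diag}(-I_{(m-1)n},\ \lambda^{-m}G(\lambda)).$$
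Left multiplication by $\operatorname{diag}(-I_{(m-1)n},I_n)$ yields (b). ∎

## 4. Structure-preserving strong linearizations

Fix $\star\in\{T,*\}$ and $\varepsilon,\kappa\in\{1,-1\}$. For a rational matrix $F(\lambda)$, let $F^\star(\lambda)$ denote $F(\lambda)^T$ or $F(\bar\lambda)^*$, respectively. We call $F(\lambda)$ *structured* if $F^\star(\lambda)=\varepsilon F(\kappa\lambda)$. This covers the eight structures of [12]:

| $(\varepsilon,\kappa)$ | $\star=T$ | $\star=*$ |
|---|---|---|
| $(1,1)$ | symmetric | Hermitian |
| $(-1,1)$ | skew-symmetric | skew-Hermitian |
| $(1,-1)$ | Hamiltonian ($T$-even) | para-Hermitian |
| $(-1,-1)$ | skew-Hamiltonian ($T$-odd) | para-skew-Hermitian |

Put $\varepsilon_j=\varepsilon\kappa^j$. The system matrix $\mathcal S(\lambda)$ is structured exactly when
$$A_j^\star=\varepsilon_jA_j\quad(j=0:m),\qquad C^\star=\varepsilon B,\qquad A^\star=\varepsilon A,\qquad E^\star=\varepsilon\kappa E.\tag{4.1}$$
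The following fact and its proof are classical.

**Proposition 4.1.** *A structured $G(\lambda)$ has a minimal realization satisfying (4.1).*

*Proof.* Both $P(\lambda)$ and $G_{sp}(\lambda)$ are structured. If $\hat C(\lambda I-\hat A)^{-1}\hat B$ is a minimal realization of $G_{sp}(\lambda)$, then so is $(\kappa\hat B^\star)(\lambda I-\kappa\hat A^\star)^{-1}(\varepsilon\hat C^\star)$. Two such minimal realizations are related by a unique similarity [17]. So there is a unique nonsingular $E$ with
$$E\hat A=\kappa\hat A^\star E,\qquad E\hat B=\varepsilon\hat C^\star,\qquad \hat C=\kappa\hat B^\star E.$$
Applying $\star$ shows that $\varepsilon\kappa E^\star$ solves the same equations, so $E^\star=\varepsilon\kappa E$. Take $A=E\hat A$, $B=E\hat B$ and $C=\hat C$. ∎

From now on we assume (4.1).

### 4.1. A block tridiagonal linearization

Suppose that $m$ is odd or $A_m$ is nonsingular. With $j$ ranging over $\{0:m\}$, define
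$$D(\lambda)=\lambda\prod_{j\text{ odd}}M^P_{-j}-\prod_{j\text{ even}}M_j^P,\qquad \mathbb D(\lambda)=\begin{bmatrix}D(\lambda)&e_m\otimes C\\e_m^T\otimes B&A-\lambda E\end{bmatrix}.$$
In each product, the factors act on disjoint sets of blocks that together cover all $m$ blocks. The block tridiagonal pencil $D(\lambda)$ goes back to Antoniou and Vologiannidis [5], and its signed versions appear in [18, 19].

A *quasi-identity* is a matrix $Q=\operatorname{diag}(q_1I_n,\dots,q_mI_n)$ with all $q_i=\pm1$. We say that $Q$ *fits* $j$ if $j\in\{0,m\}$ or $q_{m-j}q_{m-j+1}=\varepsilon_j$. Let $Q_0$ be the quasi-identity with $q_m=1$ that fits every $j$. Let $\Sigma_j$ be the quasi-identity with sign $\varepsilon_j$ on the blocks where $M^P_{\pm j}$ acts and sign $1$ elsewhere. Multiplying out the active blocks and using $A_j^\star=\varepsilon_jA_j$ gives
$$(M^P_{\pm j})^\star\,Q=(\Sigma_jQ)\,M^P_{\pm j}\qquad\text{whenever $Q$ fits $j$}.\tag{4.2}$$

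**Theorem 4.2.** *Assume (4.1), and let $m$ be odd or $A_m$ nonsingular. For every nonsingular $N\in\mathbb C^{mn\times mn}$, the pencil*
$$\operatorname{diag}(N^\star Q_0,I_r)\,\mathbb D(\lambda)\operatorname{diag}(N,I_r)$$
*is a structured Rosenbrock strong linearization of $G(\lambda)$, and its transfer function is structured.*

*Proof.* Multiply $\mathbb D(\lambda)$ on the right by the nonsingular matrices $\mathbb M^P_{-j}$ for all even $j$ in $\{2:m\}$. These leave $e_m^T\otimes B$ unchanged, so the result has the form (3.1). Theorem 3.6 and Remark 2.2 give the linearization property.

The product of the $\Sigma_j$ is $\varepsilon\kappa I$ over odd $j$ and $\varepsilon I$ over even $j$. Hence (4.2) gives $D^\star(\lambda)Q_0=\varepsilon Q_0D(\kappa\lambda)$. Together with $q_m=1$ and (4.1), this shows that $\operatorname{diag}(Q_0,I_r)\mathbb D(\lambda)$ is structured. The structure is inherited by $\star$-congruent pencils and by their transfer functions, which are Schur complements. ∎

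By Proposition 4.1, every structured $G(\lambda)$ with $m$ odd or $A_m$ nonsingular therefore has a structured Rosenbrock strong linearization. For a different notion of linearization that avoids this restriction, see [16].

### 4.2. Structured GFPRs

We now show that the structured GFPRs of [12] are among the pencils in Theorem 4.2. Their index tuples come from [8, 10], and congruences between Hermitian Fiedler-like pencils of polynomials are used in [7].

For $0\le p\le k$ with $k-p$ even, the *admissible tuple* of index $p$ and its *symmetric complement* are
$$\mathbf w_{k,p}=(k-1:k,\ k-3:k-2,\ \dots,\ p+1:p+2,\ 0:p),\qquad \mathbf c_{k,p}=(k-1,k-3,\dots,p+1,\ \mathbf r_p),$$
where $\mathbf r_p=(0:p-1,\ 0:p-2,\ \dots,\ 0:0)$ and $\mathbf r_0$ is empty. Write $\alpha\sim\beta$ if $\beta$ arises from $\alpha$ by swapping adjacent entries that differ by more than one.

Let $\alpha$ be a permutation of $\{0:k\}$. An index $s<k$ can be *moved* if it precedes each of $s-1$ and $s+1$ that occurs in $\alpha$. The move transfers $s$ to the end of $\alpha$. A tuple is of *type 1* relative to $\alpha$ if its entries can be moved one after another. This restates the definition of a right index tuple of type 1 in [10, 12] without column standard forms. It depends on $\alpha$ only up to $\sim$.

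Let $h$ be even with $0\le h\le m-1$, let $k=m-h-1$, and let $0\le p\le k$ with $k-p$ even. Set
$$\mathbf w=\mathbf w_{h,0},\qquad \mathbf c_w=\mathbf c_{h,0},\qquad \mathbf z=\mathbf w_{k,p}-m,\qquad \mathbf c_z=\mathbf c_{k,p}-m.$$
Let $\mathbf t=(\mathbf t_w,\mathbf t_z)$, where $\mathbf t_w$ has entries in $\{0:h-1\}$ and $\mathbf t_z$ has entries in $\{-m:-h-2\}$. For a matrix assignment $X$ for $\mathbf t$, define
$$\mathbb L(\lambda)=\mathbb M_{rev(\mathbf t)}(rev(X))\,\mathbb K_p(\lambda)\,\mathbb M_{\mathbf t}(X),\qquad \mathbb K_p(\lambda)=\big(\lambda\mathbb M^{\mathcal S}_{\mathbf z}-\mathbb M^{\mathcal S}_{\mathbf w}\big)\,\mathbb M^P_{(\mathbf c_w,\mathbf c_z)}.$$

**Theorem 4.3.** *Assume (4.1). Let $X$ be nonsingular, and let $A_m$ be nonsingular if $p>0$ (which is always the case for even $m$).*

*(a) If $\varepsilon=\kappa=1$ and $X_i^\star=X_i$ for every matrix in $X$, then $\mathbb L(\lambda)$ is a structured Rosenbrock strong linearization of $G(\lambda)$.*

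*(b) Suppose that $X$ is trivial, and that $\mathbf t_w$ and $\mathbf t_z+m$ are of type 1 relative to $rev(\mathbf w)$ and $rev(\mathbf z+m)$, respectively. Then $\operatorname{diag}(Q,I_r)\mathbb L(\lambda)$ is a structured Rosenbrock strong linearization of $G(\lambda)$ for some quasi-identity $Q$.*

*In both cases the transfer function is structured.*

*Proof.* Let $p_0\in\{0,1\}$ have the parity of $k$, and put
$$\mathbf s=\big(\mathbf c_{k,p_0},\ rev(0:p_0),\ rev(0:p_0+2),\ \dots,\ rev(0:p-2)\big),\qquad \theta=(\mathbf c_w,\ \mathbf s-m).$$
For $p=p_0$ this means $\mathbf s=\mathbf c_{k,p_0}$. We first prove that
$$\mathbb K_p(\lambda)=\mathbb M^P_{rev(\theta)}\,\mathbb D(\lambda)\,\mathbb M^P_\theta.\tag{4.3}$$

Let $p=p_0$, and put
$$O=M^P_{\mathbf c_w},\qquad O'=M^P_{\mathbf c_z},\qquad W=M_0^PM_2^P\cdots M_h^P,\qquad W'=M^P_{-(h+1)}M^P_{-(h+3)}\cdots.$$
The commutation rule gives $M^P_{\mathbf w}=OW$, $M^P_{\mathbf z}=O'W'$ and $D(\lambda)=\lambda O^{-1}W'-WO'^{-1}$. The matrix $O'$ commutes with $O$ and $W$. Moreover, $O'$ and $M^P_2,\dots,M^P_h$ do not act on the last block. Hence
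$$\lambda\mathbb M^{\mathcal S}_{\mathbf z}-\mathbb M^{\mathcal S}_{\mathbf w}=\operatorname{diag}(OO',I_r)\,\mathbb D(\lambda).$$
Since $OO'=M^P_\theta=M^P_{rev(\theta)}$, this proves (4.3) for $p=p_0$.

To pass from $p$ to $p+2\le k$, let $\mathbf u=(0:p)$. Then
$$(\mathbf u,\mathbf w_{k,p})\sim(\mathbf w_{k,p+2},\mathbf u),\qquad(\mathbf u,\mathbf c_{k,p},rev(\mathbf u))\sim\mathbf c_{k,p+2}.\tag{4.4}$$
Both relations follow by shifting the initial $\mathbf u$ past the entries larger than $p+2$. The second also uses $(\mathbf r_p,rev(\mathbf u))\sim\mathbf r_{p+1}$, which follows by induction from $\mathbf r_{p+1}=(0:p,\mathbf r_p)$. The matrix $\mathbb M^P_{\mathbf u-m}$ commutes with $\mathbb M^{\mathcal S}_{\mathbf w}$ and $\mathbb M^P_{\mathbf c_w}$. So (4.4) gives $\mathbb K_{p+2}=\mathbb M^P_{\mathbf u-m}\,\mathbb K_p\,\mathbb M^P_{rev(\mathbf u)-m}$, and (4.3) follows.

The matrix $N=M^P_\theta M_{\mathbf t}(X)$ is nonsingular by hypothesis. Let $\widetilde N$ be the product of the same factors in reverse order. By (4.3),
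$$\mathbb L(\lambda)=\operatorname{diag}(\widetilde N,I_r)\,\mathbb D(\lambda)\operatorname{diag}(N,I_r).$$
In view of Theorem 4.2, it remains to show that $N^\star Q_0=Q\widetilde N$, with $Q=I$ in (a).

(a) Here $Q_0=I$, and each factor of $N$ is fixed by $\star$. Thus $N^\star=\widetilde N$.

(b) Here $N=M^P_\eta$ with $\eta=(\theta,\mathbf t)$. Applying (4.2) to the entries of $\eta$ in turn gives
$$N^\star Q_0=Q\widetilde N,\qquad Q=Q_0\prod_i\Sigma_{|\eta_i|},$$
provided that the current quasi-identity fits the modulus of each entry when it is reached. For $0<j<m$, the product $q_{m-j}q_{m-j+1}$ is affected only by $\Sigma_{j-1}$ and $\Sigma_{j+1}$. These multiply it by the same sign $\varepsilon_{j-1}=\varepsilon_{j+1}$. So it suffices to show that every entry of $\eta$ of modulus $j$, with $0<j<m$, is preceded by an even number of entries of modulus $j\pm1$.

The nonnegative entries have modulus at most $h-1$ and the negative ones at least $h+2$, so we may treat them separately. Moving the entries of $\mathbf c_{k,p_0}$ turns $\mathbf w_{k,p_0}$ into its reverse, up to $\sim$. Moving $p',p'-1,\dots,0$ turns $rev(\mathbf w_{k,p'})$ into $rev(\mathbf w_{k,p'+2})$, up to $\sim$. Therefore $(\mathbf s,\mathbf t_z+m)$ is of type 1 relative to $\mathbf w_{k,p_0}$. In the same way, $(\mathbf c_w,\mathbf t_w)$ is of type 1 relative to $\mathbf w_{h,0}$.

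In either case, fix an index $s$ with two neighbours, and consider the statement "$s$ stands between $s-1$ and $s+1$". It is false in the initial permutation. Its truth value changes exactly when $s-1$ or $s+1$ is moved, and it is false whenever $s$ is moved. So every move of $s$ is preceded by an even number of moves of $s\pm1$, as required. ∎

**Remark 4.4.** The symmetric linearizations of [12] fall under (a) with $p\le1$. The $T$-even and $T$-odd ones fall under (b) with $\mathbf t$ empty, and the skew-symmetric ones fall under (b).

For these GFPRs, Proposition 3.3 gives the lower left block $e_{m-c}^T\otimes B$, where $c=c_0(\mathbf w,\mathbf c_w,\mathbf t_w)$. The structure then forces the upper right block of the structured pencil to be $e_{m-c}\otimes C$. This is the form displayed in [12].

Finally, [12] also considers system matrices for which $\operatorname{diag}(I_n,J)\mathcal S(\lambda)$ is $T$-even or skew-symmetric, where $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. Apply Theorem 4.3 to this product and multiply the result on the left by $\operatorname{diag}(I_{mn},J^{-1})$. By Remark 2.2, this gives the Hamiltonian and skew-Hamiltonian linearizations of [12].

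**Conclusion.** Both conditions in the definition of a Rosenbrock strong linearization follow from Lemma 3.4, so Theorem 3.6 needs neither the combinatorics of index tuples nor minimal bases. When the system matrix is structured and $m$ is odd or $A_m$ is nonsingular, one block tridiagonal pencil and its congruences supply the structure-preserving linearizations.
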